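# The exact price of data-driven selection among density level set estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every estimator of a density level set depends on choices, such as a bandwidth, the radius of an $r$-convex hull, or the method itself. We determine how well the data can make these choices when the error is the distance in measure. Let the density have smoothness $p>1$ near a regular contour in $\mathbb R^d$, $d\ge2$. Given $m$ arbitrary Borel sets, a data-driven rule selects one whose error is at most $3+o(1)$ times the smallest error, plus a remainder of order $(\log m/n)^{p/(2p+1)}$ up to logarithms. This exponent does not depend on the dimension. If the output may be a new set, the factor is $2+o(1)$. Both constants are critical: below them the remainder jumps to the estimation rate $n^{-p/(2p+d)}$, already for two concentric balls. These results also hold when the probability content is prescribed instead of the level. Finally, for a kernel of order greater than $p$, the factor 2 is the exact price of not knowing the best bandwidth. Hence no bandwidth selector for level sets is asymptotically optimal at every density with a regular contour.

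*Keywords:* density level set, distance in measure, oracle inequality, bandwidth selection, $r$-convex hull

## 1. Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a density $f$ on $\mathbb R^d$. The level sets $G(t)=\{f\ge t\}$ are used to define clusters (Hartigan, 1975), to detect abnormal observations (Devroye and Wise, 1980) and to map the incidence of a disease. Often the probability content is fixed instead of the level. The target is then $L(\tau)=G(f_\tau)$, where $f_\tau=\sup\{t:\mathbb P(f(X_1)\ge t)\ge1-\tau\}$. The standard error criterion is the distance in measure $d_\mu(A,B)=\mu(A\triangle B)$, where $\mu$ is Lebesgue measure.

The practitioner can choose among plug-in estimators (Cadre, 2006), excess mass estimators (Polonik, 1995) and hybrids of the two (Walther, 1997). Saavedra-Nieves et al. (2014) compare them by simulation. Aiming at a fully automatic method, Rodríguez-Casal and Saavedra-Nieves (2014, 2019) take the $r$-convex hull of the sample points at which a kernel estimator exceeds $t$ by some offset, and they estimate $r$. Their theory still sets the bandwidth and the offset from the unknown smoothness. In their 2014 application, the thresholds are tuned by minimizing a bootstrap estimate of the distance in measure, with no guarantee. This raises a general question: how close can any rule come to the best of a family of level set estimators? Three kinds of partial answers are available.

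*Asymptotic rules* minimize an estimated expansion of the risk (Samworth and Wand, 2010; Doss and Weng, 2018; Qiao, 2020). They concern kernel plug-in estimators, and they need at least as many derivatives as the order of the kernel.

*Rate-adaptive methods*, such as that of Singh et al. (2009), attain minimax rates over a scale of classes. They give no comparison with the best estimator for the density at hand.

*Validation by excess mass* maximizes an empirical version of $\mathbb P(X_1\in A)-t\mu(A)$, as in the aggregation of classifiers (Tsybakov, 2004). It applies to arbitrary candidates, but it controls a different loss. If $A$ is $G(t)$ together with a remote ball of volume $\delta$, then for small $c$ the excess mass prefers $G(t+c\sqrt\delta)$ to $A$. The error of that set is of order $\sqrt\delta$.

For density estimation much more is known. In $L^2$, cross-validation matches the best bandwidth for every bounded density (Stone, 1984). In $L^1$, one can select among arbitrary estimators while losing a factor 3 (Yatracos, 1985; Devroye and Lugosi, 1996); see Goldenshluger (2009) for the white noise model. The factor becomes 2 if a new density may be returned, and both constants are optimal (Chan et al., 2014; Bousquet et al., 2019, 2021). The $L^1$ arguments use the fact that the probability of any set can be estimated at rate $n^{-1/2}$. The corresponding quantities here are the volumes $\mu(A\cap G(t))$. They are nonlinear in $f$ and cannot be estimated at a dimension-free rate, see Remark 3.4.

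We show that the constants 3 and 2 are nevertheless attainable for level sets, with arbitrary Borel candidates and a one-dimensional remainder, and that both are critical. The main tool is a geometric inequality, Proposition 2.4, which replaces these volumes by functionals that are almost linear in $f$.

Section 2 formulates the problem and defines the rule. Section 3 states the main results, and Section 4 applies them to kernel estimators and $r$-convex hulls. The proofs are in Section 5. Section 6 collects the standard facts that they use.

## 2. Selection of the optimal estimator

Throughout, $d\ge2$ and $p>1$. The target $G$ is either $G(t)$ with $t$ given, or $L(\tau)$ with $\tau\in(0,1)$ given. In the second case $t$ stands for the unknown $f_\tau$. The Hölder norm $\|\cdot\|_{C^p}$ bounds the derivatives up to order $\lceil p\rceil-1$ and the Hölder constants, of exponent $p+1-\lceil p\rceil$, of the highest ones. Let $\mathcal F(p,M)$ be the class of densities satisfying the following assumption.

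**A.**
1. $f\le M$, $t\ge1/M$, and $G$ is a nonempty subset of the ball $B_M(0)$.
2. On $U=\{x:\operatorname{dist}(x,\partial G)<1/M\}$ we have $\|f\|_{C^p(U)}\le M$ and $\|\nabla f\|\ge1/M$.
3. $|f(x)-t|\ge M^{-1}\min\{\operatorname{dist}(x,\partial G),1/M\}$ for every $x$.

The candidates $A_1,\dots,A_m$ are Borel sets of finite measure, either fixed or computed from independent data. We write $d^*=\min_jd_\mu(A_j,G)$.

**Definition 2.1.** For $\gamma\ge1$, let $\Delta_n^{\rm sel}(\gamma,m)$ be the infimum of the numbers $\Delta\ge0$ with the following property. For every list of $m$ candidates there is an estimator $\hat A$, taking values in the list, such that
$$\inf_{f\in\mathcal F(p,M)}\mathbb P\big(d_\mu(\hat A,G)\le\gamma d^*+\Delta\big)\ge2/3 .$$
The number $\Delta_n^{\rm agg}(\gamma,m)$ is defined in the same way, with $\hat A$ allowed to be any Borel set.

### 2.1. Defining the selection rule

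The rule uses a univariate kernel $k$. Apart from the order of $k$, it needs no information about $p$ or $M$.

**D.** The kernel $k$ is bounded and supported on $[-1,1]$, with $\int k=1$ and $\int z^ik(z)\,dz=0$ for $1\le i<p$. Moreover, $2\le m\le\exp(n^{1-c_0})$ for some fixed $c_0>0$.

Constants $c,C$, and the meaning of "$n$ large", may depend on $d,p,M,\tau,c_0$ and the kernels. They do not depend on $f$, $m$ or the candidates. Put
$$b=\frac1{\log n},\quad a=(\log n)^{1/3},\quad T=\lceil a^2\log n\rceil,\quad \ell=a\log(mn).$$
Split the sample into $T+2$ blocks of size $n'=\lfloor n/(T+2)\rfloor$. The analysis also uses
$$\omega=b^{\min\{p-1,1\}},\qquad \Delta_n=\Big(\frac{\log^2n\,\log(mn)}{n}\Big)^{p/(2p+1)}\asymp\Big(\frac{\ell}{n'}\Big)^{p/(2p+1)}.$$

The first block only provides coordinates. Let $\hat f$ be its kernel density estimator with bandwidth $b$ and a smooth, symmetric, nonnegative kernel supported in the unit ball. If $t$ is given, let $\hat t=t$. Otherwise, let $\hat t$ be the largest $s$ such that $\hat f\ge s$ on at least a fraction $1-\tau$ of the block.

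Let $\Gamma=\{\hat f=\hat t\}$, with surface measure $\lambda$. On $\Gamma$ put $g=\|\nabla\hat f\|$ and $\nu=\nabla\hat f/g$. Let $\mathcal T=\{x+z\nu(x):x\in\Gamma,\ |z|\le b\}$. A *profile* is a measurable function $y:\Gamma\to[-b,b]$. It defines the set
$$G[y]=\big(\{\hat f\ge\hat t\}\setminus\mathcal T\big)\cup\{x+z\nu(x):x\in\Gamma,\ y(x)\le z\le b\}.$$

**Proposition 2.2.** *Under (A), for $n$ large, the following statements hold with probability at least $1-1/(2n)$.*

*(a) $|\hat t-t|\le Cb\omega$. The set $\Gamma$ is a nonempty compact smooth hypersurface, $\lambda(\Gamma)\le C$ and $c\le g\le C$.*

*(b) The map $(x,z)\mapsto x+z\nu(x)$ is injective on $\Gamma\times[-2b,2b]$, takes values in $U$, and has Jacobian $J=1+O(\omega)$.*

*(c) On that domain, $\partial_zf(x+z\nu(x))=g(x)(1+O(\omega))$. There is a profile $\theta$ with $f(x+\theta(x)\nu(x))=t$ and $G=G[\theta]$.*

In the rest of this section we work on that event. Let $D(A,B)$ be the size of $A\triangle B$ for the measure that equals $\mu$ off $\mathcal T$ and $dz\,d\lambda$ on $\mathcal T$. Then
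$$D=(1+O(\omega))\,d_\mu,\qquad D(G[y],G)=\|\theta-y\|_1,\tag{1}$$
where the norm is that of $L^1(\lambda)$.

**Definition 2.3.** Let $A_j^x=\{z\in[-b,b]:x+z\nu(x)\in A_j\}$. Given a profile $y$, let $u$ and $v$ be the lengths of $A_j^x\cap[-b,y(x)]$ and $[y(x),b]\setminus A_j^x$. Define
$$s_j^y(x)=\frac{v-u}{\max\{u,v\}}\in[-1,1],\qquad S_j(y)=\int s_j^y\,(\theta-y)\,d\lambda,$$
with $0/0=0$. We call $S_j(y)$ the *score* of $A_j$ against $y$.

The function $s_j^y$ is the direction in which $A_j$ proposes to move the boundary of $G[y]$. The score is positive when this advice is correct on average. The next result shows that it is enough to find a profile against which no candidate has a large score.

**Proposition 2.4.** *For every profile $y$ and every $j$,*
$$D(A_j,G[y])+D(G[y],G)\le3D(A_j,G)+2S_j(y),\tag{2}$$
$$D(G[y],G)\le2D(A_j,G)+S_j(y).\tag{3}$$

The scores will be estimated through integrals of the form $I(w,y)=\int w(x)f(x+y(x)\nu(x))\,d\lambda$. Estimating these requires smoothing in one direction only. Given a block, let
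$$\hat I_h=\frac1{n'h}\sum\frac{w(x)}{J(x,z)}\,k\Big(\frac{z-y(x)}h\Big),\qquad \chi(h)=\sqrt{\frac{\ell}{n'h}},$$
where the sum is over the observations $x+z\nu(x)$ of the block with $|z|\le2b$.

Let $h$ range over those of the numbers $b,b/2,b/4,\dots$ that are at least $\ell/n'$. Starting from the smallest, intersect the intervals $[\hat I_h-2\chi(h),\hat I_h+2\chi(h)]$ for as long as the intersection is nonempty. Let $\hat I(w,y)$ be the midpoint of the last nonempty intersection. This is Lepski's method in the form of Goldenshluger and Nemirovski (1997).

Write $s=s_j^y$ and $\bar s=\int(s/g)\,d\lambda\big/\int(1/g)\,d\lambda$. With $\mathbb P_{n'}$ the empirical measure of the block, set
$$\hat S_j(y)=\begin{cases}t\int(s/g)\,d\lambda-\hat I(s/g,\,y)&\text{if $t$ is given},\\[3pt] \bar s\,\big(\mathbb P_{n'}(G[y])-1+\tau\big)/\hat t-\hat I\big((s-\bar s)/g,\,y\big)&\text{if $\tau$ is given}.\end{cases}$$

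**Proposition 2.5.** *Assume (A) and (D). Condition on the first block, and let $y$ be independent of the block used to compute $\hat S_j(y)$. For $n$ large, with probability at least $1-Cne^{-c\ell}$,*
$$|\hat S_j(y)-S_j(y)|\le C\omega\|\theta-y\|_1+C\Delta_n.\tag{4}$$

**Definition 2.6.** Write $\hat V(y)=\max_j\hat S_j(y)$, and let $[\,\cdot\,]_b$ denote truncation to $[-b,b]$.

1. Using the second block, let $y_0$ minimize $\hat V$ among the $m$ profiles $y^{(j)}(x)=b-\operatorname{length}(A_j^x)$. Set $\sigma_0=0$.
2. For $i=0,\dots,T-1$, use a new block to compute $\hat V_i=\hat V(y_i)$ and an index $j_i$ attaining this maximum. Then set
$$\sigma_{i+1}=\sigma_i+s_{j_i}^{y_i},\qquad y_{i+1}=\big[y_0+n^{-1}\sinh(\sigma_{i+1}/a)\big]_b .$$
3. Let $\tilde y$ be the profile $y_i$, $i<T$, with the smallest $\hat V_i$. The *aggregate* is $\tilde G=G[\tilde y]$.
4. The *selected set* $\hat A$ is a candidate closest to $\tilde G$ in $d_\mu$.

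If the coordinates are not well defined, or if $\mu(\tilde G)>\log n$, we take $\tilde G=\emptyset$.

Correcting an estimate until no test rejects it is an idea used by Bousquet et al. (2019, 2021), and in multicalibration (Hébert-Johnson et al., 2018). The hyperbolic update is that of Ghai et al. (2020). Its role here is to make the step size independent of the unknown scale $d^*$.

## 3. Main results

**Theorem 3.1.** *Assume (A) and (D), and let $\eta_n=\omega+1/a$, which tends to zero. For $n$ large, with probability at least $1-1/n$,*
$$d_\mu(\tilde G,G)\le(2+C\eta_n)\,d^*+C\Delta_n,\qquad d_\mu(\hat A,G)\le(3+C\eta_n)\,d^*+C\Delta_n .$$

Applying the rule to a net gives an estimator for any shape restriction. The restriction need not be true, and no bracketing condition is required.

**Corollary 3.2.** *Assume (A). Let $\mathcal A$ be a class of sets having, for all small $\epsilon$, a $d_\mu$-net of radius $\epsilon$ with at most $\exp(C\epsilon^{-\alpha})$ elements, where $\alpha>0$. There is an estimator $\hat A\in\mathcal A$ such that, for $n$ large, with probability at least $1-1/n$,*
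$$d_\mu(\hat A,G)\le(3+o(1))\inf_{A\in\mathcal A}d_\mu(A,G)+C\Big(\frac{\log^2n}{n}\Big)^{1/(2+1/p+\alpha)} .$$

The next theorem shows that neither the constants nor the exponent in Theorem 3.1 can be improved. We write $\approx$ for equality, for $n$ large, up to a power of $\log n$ that does not depend on $m$.

**Theorem 3.3.** *Let $M$ be large enough, let $m\ge2$, and fix $\gamma\ge1$. Then*
$$\Delta_n^{\rm sel}(\gamma,m)\approx\begin{cases}n^{-p/(2p+d)}&\text{if }\gamma<3,\\[3pt] \min\big\{(\log m/n)^{p/(2p+1)},\ n^{-p/(2p+d)}\big\}&\text{if }\gamma>3.\end{cases}$$
*The same holds for $\Delta_n^{\rm agg}(\gamma,m)$ with 2 in place of 3. Below the critical constants, the lower bound already holds when the candidates are two concentric balls.*

Thus, below the critical constant, choosing between two sets is essentially as hard as estimating $G$ with no candidates at all. The theorem leaves open the exact logarithmic factors and the behaviour at the critical constants themselves.

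**Remark 3.4.** The difference $d_\mu(A,G)-d_\mu(B,G)$ is a known affine function of $\mu(A\cap G)$ and $\mu(B\cap G)$. The case $\gamma=1$ therefore shows that these volumes cannot in general be estimated faster than $n^{-p/(2p+d)}$, up to logarithms.

## 4. An example: kernel estimators and $r$-convex hulls

We build the candidates from the first $N=n-\lfloor n/\log n\rfloor$ observations and run the rule on the others. Let $f_{N,h}(x)=(Nh^d)^{-1}\sum_{i\le N}K((x-X_i)/h)$, under the following assumption.

**K.** The kernel $K$ is continuous, vanishes outside the unit ball, and is a polynomial in $\|x\|^2$ inside it. It integrates to one, and its moments of degrees $1,\dots,q-1$ vanish.

The Epanechnikov kernel is an example with $q=2$. The $r$-convex hull $C_r(A)$ is the complement of the union of all open balls of radius $r$ that miss $A$. Consider the plug-in family, for given $t$, and the hybrid family:
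$$\mathcal A_1=\big\{\{f_{N,h}\ge t\}:h>0\big\},$$
$$\mathcal A_2=\big\{C_r(\{X_i:i\le N,\ f_{N,h}(X_i)\ge s\}):h>0,\ r>0,\ s\in\mathbb R\big\}.$$
The second consists of the hulls of Rodríguez-Casal and Saavedra-Nieves (2014), for all values of the bandwidth, the offset and the radius. The risk of the best bandwidth is
$$\mathcal R_n(f)=\inf_{h>0}\mathbb E\,d_\mu(\{f_{N,h}\ge t\},G(t)).$$

**Corollary 4.1.** *Assume (A) and (K), and let $k$ be as in (D). Let $\mathcal A$ be $\mathcal A_1$, $\mathcal A_2$ or their union. Apply the rule to a maximal $1/n$-separated subfamily of $\{A\in\mathcal A:\mu(A)\le n\}$. With probability tending to one,*
$$d_\mu(\hat A,G)\le(3+o(1))\inf_{A\in\mathcal A}d_\mu(A,G)+C(\log^4n/n)^{p/(2p+1)},$$
*and the same holds for $\tilde G$ with 2 in place of 3. For $\mathcal A=\mathcal A_1$, uniformly over $\mathcal F(p,M)$,*
$$\mathbb E\,d_\mu(\tilde G,G(t))\le(2+o(1))\,\mathcal R_n(f)+C(\log^4n/n)^{p/(2p+1)},\tag{5}$$
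*and the same holds for $\hat A$ with 3 in place of 2.*

One might hope that the factor 2 is needed only for artificial candidates, or only for densities that change with $n$. This is not so.

**Theorem 4.2.** *Assume (K) with $q>p$. Let $t>0$ be given and let $M$ be large enough. For every sequence of estimators $\hat G_n$ there is a fixed density $f\in\mathcal F(p,M)$ such that, for every $\gamma<2$,*
$$\mathbb E\,d_\mu(\hat G_n,G(t))>\gamma\,\mathcal R_n(f)+\frac{n^{-p/(2p+d)}}{\log^3n}\qquad\text{for infinitely many }n.\tag{6}$$

The last term in (6) is polynomially larger than the last term in (5). So 2 is the exact constant for competing with the best bandwidth, and Stone's theorem has no analogue for the distance in measure. For rules that must return a bandwidth, the best constant lies in $[2,3]$; we do not determine it. There is no conflict with the asymptotic rules of Section 1, which need at least $q$ derivatives.

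## 5. Proofs

*Proof of Proposition 2.2.*

1. Consider the supremum over $\mathbb R^d$ of the absolute value of $\hat f-\mathbb E\hat f$, or of one of its derivatives of order at most two. By Fourier inversion, its mean is at most $Cb^{-d-2}/\sqrt{n'}$. Changing one observation changes it by at most $Cb^{-d-2}/n'$. By McDiarmid's inequality, all these suprema are at most $b^2$ outside an event of probability $o(1/n)$.

   On $U'=\{\operatorname{dist}(\cdot,\partial G)<1/(2M)\}$, (A2) and the symmetry of the kernel then give
$$|\hat f-f|\le Cb\omega,\qquad\|\nabla\hat f-\nabla f\|\le C\omega,\qquad\|\nabla^2\hat f\|\le C\omega/b.\tag{7}$$
   Off $U'$, the numbers $\hat f-t$ and $f-t$ have the same sign and modulus at least $c$. This follows from (A3) and the nonnegativity of the kernel. Hence, with $e=Cb\omega$ and for $s$ in a fixed neighbourhood of $t$,
$$\{f\ge s+e\}\subset\{\hat f\ge s\}\subset\{f\ge s-e\}.\tag{8}$$

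2. In a ball of fixed radius around any of its points, $\partial G$ is a Lipschitz graph. So the sets $\{t-e\le f<t\}$ and $\{t\le f<t+e\}$ both have probability at least $ce$. If $\tau$ is given, then $G$ has probability $1-\tau$. Hoeffding's inequality for the two sets $\{f\ge t\pm e\}$, together with (8), gives $|\hat t-t|\le2e$ outside an event of probability $o(1/n)$.

3. By (8) and (A3), both $\Gamma$ and $G\triangle\{\hat f\ge\hat t\}$ lie within distance $Cb\omega$ of $\partial G$. Conversely, every point of $\partial G$ is within $Cb\omega$ of $\Gamma$, by the intermediate value theorem along the direction of $\nabla f$. By (7), $c\le g\le C$, and $\Gamma$ is covered by a bounded number of Lipschitz graphs of bounded size. This proves (a). It also shows that $G$ and $\{\hat f\ge\hat t\}$ agree off $\mathcal T$.

4. The principal curvatures of $\Gamma$ are $O(\omega/b)$, so $J=1+O(\omega)$. Suppose that $x+z\nu(x)=x'+z'\nu(x')$ with $|z|,|z'|\le2b$. Then $\|x-x'\|\le4b$. By Taylor's formula and (7), the component of $x'-x$ along $\nu(x)$ is at most $C\omega\|x-x'\|$ in size. The orthogonal component is at most $|z'|\,\|\nu(x)-\nu(x')\|\le C\omega\|x-x'\|$. Hence $x=x'$, which proves (b).

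   Finally, $\nabla f$ varies by $O(\omega)$ along each normal segment, and $|f-t|\le Cb\omega$ on $\Gamma$. With (7) and step 3, this gives (c). $\square$

*Proof of Proposition 2.4.* Fix $x\in\Gamma$ and drop it from the notation. Let $\rho(z)$ be the length of $A_j^x\triangle[z,b]$, so that $\rho(y)=u+v$. The definition of $s=s_j^y$ gives
$$su\le v-u\le sv.$$
We claim that
$$\rho(y)+|\theta-y|\le3\rho(\theta)+2s(\theta-y).\tag{9}$$

Suppose that $\theta=y+w$ with $w\ge0$, and let $l$ be the length of $[y,\theta]\setminus A_j^x$. Then $l\le\min\{v,w\}$, so
$$\rho(\theta)=u+(w-l)+(v-l)\ge u+|v-w|.$$
The right side of (9) minus the left side is therefore at least
$$3u+3|v-w|+2sw-(u+v+w).$$
This function of $w$ has slope $2s-4<0$ before $v$ and slope $2s+2\ge0$ after $v$. Its minimum is $2(u-v+sv)\ge0$. The case $\theta<y$ is the same, with $u$ and $v$ interchanged and $s$ replaced by $-s$.

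Now integrate (9) over $\Gamma$. The complement of $\mathcal T$ contributes the same nonnegative amount to $D(A_j,G[y])$ and to $D(A_j,G)$, so (2) follows. Inserting $D(A_j,G[y])\ge D(G[y],G)-D(A_j,G)$ in (2) gives (3). $\square$

*Proof of Proposition 2.5.* The weights $w$ used in $\hat S_j$ are bounded by $C$. The Jacobian cancels in the mean of $\hat I_h$, so (A2) and (D) give
$$\mathbb E\hat I_h=\int w(x)\int k(z)f\big(x+(y(x)+hz)\nu(x)\big)\,dz\,d\lambda=I(w,y)+O(h^p).$$
The variable $\hat I_h$ is an average of $n'$ independent terms whose moduli and second moments are at most $C/h$. Since $\chi(h)\le1$, Bernstein's inequality gives $|\hat I_h-\mathbb E\hat I_h|\le\chi(h)$ for all $h$ in the grid, outside an event of probability $Cne^{-c\ell}$.

Let $h_*$ be the largest grid point at which the bias bound $Ch^p$ is at most $\chi(h)$. By (D), $h_*\asymp(\ell/n')^{1/(2p+1)}$. All the intervals with $h\le h_*$ contain $I(w,y)$. Hence $\hat I(w,y)$ lies in the interval for $h_*$, and
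$$|\hat I(w,y)-I(w,y)|\le4\chi(h_*)\le C\Delta_n.$$

By Proposition 2.2(c), $t-f(x+y\nu)=g\,(\theta-y)(1+O(\omega))$. Therefore
$$t\int w\,d\lambda-I(w,y)=\int wg\,(\theta-y)\,d\lambda+O(\omega\|\theta-y\|_1).\tag{10}$$
With $w=s/g$, this proves (4) when $t$ is given.

When $\tau$ is given, $w=(s-\bar s)/g$ has integral zero, so the unknown $t$ disappears from (10). Also, $fJ=\hat t+O(\omega)$ on $\mathcal T$, so
$$\int_{G[y]}f\,d\mu-(1-\tau)=\int\!\!\int_{y(x)}^{\theta(x)}fJ\,dz\,d\lambda=\hat t\int(\theta-y)\,d\lambda+O(\omega\|\theta-y\|_1).$$
By Hoeffding's inequality, $\mathbb P_{n'}(G[y])$ estimates the first integral to within $\sqrt{\ell/n'}\le C\Delta_n$, outside an event of probability $2e^{-2\ell}$. Multiplying by $\bar s/\hat t$ and adding (10) gives (4). $\square$

*Proof of Theorem 3.1.* We first need a deterministic bound along a single normal segment.

**Lemma 5.1.** *Let $y_0,\theta\in[-b,b]$ and $Y(\sigma)=[y_0+n^{-1}\sinh(\sigma/a)]_b$. Let $\sigma_0=0$, $\sigma_{i+1}=\sigma_i+s_i$ with $|s_i|\le1$, and $y_i=Y(\sigma_i)$. For $n$ large,*
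$$\sum_{i<T}s_i(\theta-y_i)\le a\log n\,|\theta-y_0|+\frac2a\sum_{i<T}\Big(|y_i-y_0|+\frac1n\Big).$$

*Proof.* The left side equals
$$\int_0^{\sigma_T}(\theta-Y(\sigma))\,d\sigma+\sum_{i<T}\int_{\sigma_i}^{\sigma_{i+1}}(Y(\sigma)-y_i)\,d\sigma.$$
By symmetry we may assume $\theta\ge y_0$. The first integral is nonpositive if $\sigma_T\le0$. For $\sigma\ge0$ its integrand is at most $\theta-y_0$. For $\sigma\ge a\log n$ the integrand is nonpositive, because then $Y(\sigma)=b$. This gives the first term of the bound.

Next, $|Y'|\le(|Y-y_0|+1/n)/a$ almost everywhere. By Grönwall's inequality, if $|\sigma-\sigma_i|\le1$ then
$$|Y(\sigma)-y_i|\le(e^{1/a}-1)(|y_i-y_0|+1/n).$$
Since $e^{1/a}-1\le2/a$, this gives the second term. $\square$

The rule estimates $m^2+mT$ scores, each at a profile determined by earlier blocks. Since $a\to\infty$, we have $(m^2+mT)Cne^{-c\ell}\le1/(2n)$ for $n$ large. So, with probability at least $1-1/n$, the conclusions of Proposition 2.2 hold and (4) holds for all these scores. We work on this event.

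Put $D^*=\min_jD(A_j,G)$ and $E(y)=\|\theta-y\|_1$. By (3) and (4), every profile examined satisfies $E(y)\le2D^*+\hat V(y)+C\omega E(y)+C\Delta_n$. Hence
$$E(y)\le4D^*+2\hat V(y)+C\Delta_n.\tag{11}$$

1. *The initial profile.* The lengths of two sets differ by at most the length of their symmetric difference, so $E(y^{(j)})\le D(A_j,G)$. Also, every score against $y$ is at most $E(y)$. Taking the best $j$ and using (4), we get $\hat V(y_0)\le2D^*+C\Delta_n$. By (11), $E(y_0)\le C(D^*+\Delta_n)$.

2. *The iterates.* Let $\bar E$ and $\bar V$ be the averages of $E(y_i)$ and $\hat V_i$ over $i<T$. Integrate Lemma 5.1 over $\Gamma$ and divide by $T$. This gives
$$\frac1T\sum_{i<T}S_{j_i}(y_i)\le\frac{E(y_0)}a+\frac2a\Big(\bar E+E(y_0)+\frac Cn\Big).$$
   By (4) and step 1, $\bar V\le C\eta_n(\bar E+D^*)+C\Delta_n$. By (11), $\bar E\le4D^*+2\bar V+C\Delta_n$. Since $\eta_n\to0$, it follows that
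$$\min_{i<T}\hat V_i\le\bar V\le C\eta_nD^*+C\Delta_n.$$

3. *The output.* Now (11) gives $E(\tilde y)\le C(D^*+\Delta_n)$, and then (4) gives
$$\max_jS_j(\tilde y)\le C\eta_nD^*+C\Delta_n.$$
   Also $\mu(G[\tilde y])\le C$, so $\tilde G=G[\tilde y]$. The bound for $\tilde G$ follows from (3) and (1). For every $j$, the definition of $\hat A$ gives
$$d_\mu(\hat A,G)\le d_\mu(A_j,\tilde G)+d_\mu(\tilde G,G).$$
   The bound for $\hat A$ now follows from (2) and (1). $\square$

*Proof of Corollary 3.2.* Apply Theorem 3.1 to a net of radius $\epsilon=(\log^2n/n)^{1/(2+1/p+\alpha)}$. The bound on $m$ in (D) holds, and $\Delta_n\le C\epsilon$. $\square$

*Proof of Theorem 3.3.* We begin with the upper bounds. By Proposition 6.1 and Corollary 3.2 with $\alpha=(d-1)/p$, the set $G$ can be estimated with error at most $C(\log^2n/n)^{p/(2p+d)}$, with probability at least $1-1/n$. The candidate closest to this estimate has error at most $d^*$ plus twice that amount. This gives the bound $n^{-p/(2p+d)}$, up to logarithms, for all $\gamma\ge1$. The other term in the minimum is the smaller one only if $\log m\le n^{(d-1)/(2p+d)}$, and then Theorem 3.1 applies.

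For the lower bounds, let $f_0$ be any smooth, compactly supported density that attains its threshold $t>0$ and has nonzero gradient on $\Gamma_0=\{f_0=t\}$. A suitably scaled radial bump is an example. For $M$ large, $\mathcal F(p,M)$ contains all densities close enough to $f_0$ in $C^p(\mathbb R^d)$.

Near $\Gamma_0$ we use smooth coordinates $(x,z)$. Here $x\in\Gamma_0$ is the foot of the inward normal, and $z$ is the integral of the Jacobian along that normal. Thus $d\mu=dx\,dz$, where $dx$ is surface measure, and
$$f_0=t+g_0(x)z+O(z^2),\qquad g_0=\|\nabla f_0\|.$$
For a small function $H$ on $\Gamma_0$, let $G_0[H]$ be the set that equals $\{z\ge H(x)\}$ near $\Gamma_0$ and $\{f_0\ge t\}$ elsewhere. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi=1$ near $0$ and $\int\psi=0$. Constants may now depend on $f_0$.

**Lemma 5.2.** *Let $\beta$ and $c_1$ be small. Let $H$ be smooth, with derivatives of each order $l\le\lceil p\rceil$ bounded by $c_1\beta^{p-l}$. Then*
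$$f=f_0-g_0(x)H(x)\psi(z/\beta)\tag{12}$$
*is a smooth density with $\|f-f_0\|_{C^p}\le Cc_1$. Its target is $G_0[H']$, where*
$$\|H'-H\|_\infty\le C\beta^{p+1}+C\Big|\int H\,dx\Big|.$$

*Proof.* The perturbation has integral zero, and its norm is bounded by scaling. Near $\Gamma_0$ we have $\partial_zf\ge c$. For $|z|\le C\beta^p$ we have $f-t=g_0(z-H)+O(z^2)$. So the contour at level $t$ is $z=H+O(\beta^{2p})$, which settles the case of given $t$.

The set $\{f\ge t\}$ has $f$-probability $\int_{\{f_0\ge t\}}f_0\,d\mu-t\int H\,dx+O(\beta^{p+1})$. For $s$ near $t$, the probability of $\{f\ge s\}$ decreases in $s$ at rate at least $c$. So, when $\tau$ is given, $|f_\tau-t|\le C\beta^{p+1}+C|\int H\,dx|$, and the contour moves by an amount of the same order. $\square$

*A lower bound valid for every $\gamma$.* Let
$$I=\big\lfloor\min\{\log_2m,\ n^{(d-1)/(2p+d)}\}\big\rfloor,\qquad\beta=(I/n)^{1/(2p+1)}\le I^{-1/(d-1)}.$$
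Rescaling a fixed function in a chart gives smooth $\phi_1,\dots,\phi_I$ on $\Gamma_0$ with disjoint supports of area at most $C/I$. We can arrange that $\int\phi_i=0$, that $\int|\phi_i|\ge c/I$, and that their derivatives of order $l\ge0$ are $O(\beta^{-l})$.

For $\kappa\in\{-1,1\}^I$ and a small constant $c_2$, use (12) with $H=c_2\beta^p\sum_i\kappa_i\phi_i$. Take the $2^I$ targets as candidates, with repetitions if needed. Then $d^*=0$.

We apply Assouad's argument. Changing one sign changes the law of the sample by at most $Cc_2^2n\beta^{2p+1}/I=Cc_2^2$ in Kullback–Leibler divergence. If $c_2$ is small and $\kappa$ is uniform, any estimator of $\kappa$ therefore errs in each coordinate with probability at least $0.45$. So it errs in at least $I/10$ coordinates with probability at least $0.35$.

Apply this to the index of the target closest to $\hat A$. By Lemma 5.2, $d_\mu(\hat A,G)\ge c\beta^p$ with probability greater than $1/3$. Hence $\Delta_n^{\rm sel}\ge\Delta_n^{\rm agg}\ge c\beta^p$. This is the required bound above the critical constants.

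*The lower bound below the critical constants.* We hide rare, tall spikes in the contour. The method is moment matching, as in Lepski et al. (1999).

**Lemma 5.3.** *Let $R$ be large and let $L\ge1$ be an integer. There are finitely supported laws $\pi_+$ and $\pi_-$ on $[-R^2L,R^2L]$, mirror images of each other, with mean zero and equal moments up to order $2L$, such that*
$$\pi_+(\{1\})=1-O(1/R),\qquad\int|\kappa-1|\,d\pi_+(\kappa)=1+O(1/R).$$
*The implied constants are absolute.*

*Proof.* Let $P(x)=\cos\big(2L\arcsin(x/(R^2L))\big)$, a rescaled Chebyshev polynomial of degree $2L$. On $[-R,R]$ it equals $1-O(R^{-2})$. Its zeros are $\pm x_i$, $1\le i\le L$, where
$$x_i=R^2L\sin\frac{(2i-1)\pi}{4L}\ge\frac{R^2i}2,\qquad|P'(x_i)|\ge\frac2{R^2}.$$
The even polynomial $Q(x)=(x^2-1)(1-x^2/R^2)P(x)$ has $2L+4$ simple zeros. Put the signed mass $2/Q'(x)$ at each zero $x$. The resulting measure is odd. It is a multiple of a divided difference, so it annihilates all polynomials of degree at most $2L+2$.

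Its masses at $1$ and at $-R$ are $1+O(R^{-2})$ and $R^{-1}(1+O(R^{-2}))$. Since $|Q'(x_i)|\ge cx_i^4/R^4$, the points $\pm x_i$ contribute $O(R^4\sum_ix_i^{-3})=O(R^{-2})$ to its first absolute moment. Let $\pi_+$ and $\pi_-$ be its normalized positive and negative parts. Their means are both equal and opposite, hence zero. $\square$

From now on, put
$$\beta=n^{-1/(2p+d)},\qquad\epsilon=\frac{\beta^p}{\log^2n},\qquad e_n=\epsilon\operatorname{area}(\Gamma_0),\qquad A_\pm=G_0[\pm\epsilon].$$
Then $d_\mu(A_+,A_-)=2e_n$. If $f_0$ is a radial bump, $A_+$ and $A_-$ are concentric balls.

**Lemma 5.4.** *Let $0<\delta<1$. There are two finitely supported priors on smooth densities with $\|f-f_0\|_{C^p}=o(1)$ and the following properties for $n$ large. Here $\mathbb P_\pm$ denote the joint laws of $f$ and $\mathcal X_n$.*

*(a) The two marginal laws of $\mathcal X_n$ are within total variation distance $\delta$.*

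*(b) $\mathbb E_\pm|d_\mu(A_\pm,G)-e_n|\le\delta^2e_n$.*

*(c) For every estimator $\hat G$, with $\mathbb P_\pm$-probability at least $1-\delta$,*
$$d_\mu(\hat G,G)\ge\min\{d_\mu(\hat G,A_\pm),2e_n\}+(1-\delta)e_n.$$

*Proof.* Fix a large $R$ and let $L=\lceil\log n\rceil$. Cover all but a small part of $\Gamma_0$ by finitely many disjoint images of cubes under charts. Divide these into cells of size comparable to $\beta$. In each cell take a smooth bump $0\le\phi_i\le1$ whose derivatives of order $l$ are $O(\beta^{-l})$. We can arrange that the sets $\{\phi_i=1\}$ cover all but a fraction $1/R$ of the area. There are $O(\beta^{1-d})$ cells.

Use (12) with $H=\epsilon\sum_i\kappa_i\phi_i$, where the $\kappa_i$ are i.i.d. with law $\pi_\pm$. Lemma 5.2 applies with $c_1=O(1/\log n)$.

(a) Replace the sample by a Poisson process with intensity $2nf$. From this process an $n$-sample can be extracted with probability tending to one, so it is enough to compare the Poisson mixtures. Under either prior, the parts of the process lying over different cells are independent.

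In cell $i$, let $\Lambda_\kappa$ be the likelihood ratio of $\kappa_i=\kappa$ against $\kappa_i=0$. By Proposition 6.2, $\mathbb E_0\Lambda_\kappa\Lambda_{\kappa'}=e^{B\kappa\kappa'}$, where $B\le Cn\epsilon^2\beta^d=C/\log^4n$. Therefore
$$\mathbb E_0\Big(\int\Lambda_\kappa\,d(\pi_+-\pi_-)\Big)^2=\sum_{l>2L}\frac{B^l}{l!}\Big(\int\kappa^l\,d(\pi_+-\pi_-)\Big)^2\le4\sum_{l>2L}(BR^4L^2)^l.$$
This is at most $n^{-4}$ for $n$ large, because $BR^4L^2\to0$. So the total variation distance is at most $n^{-2}$ in each cell. There are at most $n$ cells, which proves (a).

(b) We treat the sign $+$; the other is symmetric. Let $W=A_+\triangle G_0[H]$. Then $\mu(W)=\int|H-\epsilon|\,dx$ has mean $(1+O(1/R))e_n$. Both $\mu(W)$ and the centred variable $\int H\,dx$ have standard deviation $O(\epsilon R^2L\beta^{(d-1)/2})=o(e_n)$. By Lemma 5.2, $\mathbb E_+d_\mu(G,G_0[H])=o(e_n)$. Taking $R$ large proves (b).

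(c) Let $Z=\hat G\triangle A_+$ if this set has measure at most $4e_n$, and let $Z=\emptyset$ otherwise. Consider a point $\zeta=(x,z)$ with $\phi_i(x)=1$. The event $\{\zeta\in W\}$ depends only on $\kappa_i$. It forces $\kappa_i\ne1$, so its probability is $O(1/R)$.

Changing $\kappa_i$ changes the law of the sample by $O(BR^4L^2)=o(1)$ in Kullback–Leibler divergence, and hence by $o(1)$ in total variation. Thus, uniformly in $\zeta$,
$$\mathbb P_+(\zeta\in Z\cap W)\le\mathbb P_+(\zeta\in W)\big(\mathbb P_+(\zeta\in Z)+o(1)\big).$$
The part of $W$ that does not lie over $\bigcup_i\{\phi_i=1\}$ has expected measure $O(e_n/R)$. Integrating in $\zeta$ gives
$$\mathbb E_+\mu(Z\cap W)\le(O(1/R)+o(1))\,e_n.$$

If $d_\mu(\hat G,A_+)\le4e_n$, then
$$d_\mu(\hat G,G_0[H])=d_\mu(\hat G,A_+)+\mu(W)-2\mu(Z\cap W).$$
Otherwise $d_\mu(\hat G,G_0[H])\ge4e_n-\mu(W)$. For $R$ large, Markov's inequality and the estimates in the proof of (b) now give (c). $\square$

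To finish the proof of Theorem 3.3, take $A_+$ and $A_-$ as the candidates. A selected set is at distance $2e_n$ from one of them. By (a), for one of the two signs, $d_\mu(\hat A,A_\pm)=2e_n$ with $\mathbb P_\pm$-probability at least $(1-\delta)/2$. By (b) and (c), with probability at least $1/2-3\delta$,
$$d_\mu(\hat A,G)\ge(3-\delta)e_n\qquad\text{and}\qquad d^*\le(1+\delta)e_n.$$
For $\gamma<3$ and $\delta$ small, this gives $\Delta_n^{\rm sel}(\gamma,m)\ge ce_n$.

An arbitrary set is at distance at least $e_n$ from one of $A_\pm$. The same argument then holds with $2-\delta$ in place of $3-\delta$. Hence $\Delta_n^{\rm agg}(\gamma,m)\ge ce_n$ for $\gamma<2$. $\square$

*Proof of Corollary 4.1.* We show that a $1/n$-separated subfamily has at most $n^C$ members.

For fixed $x$, the function $f_{N,h}(x)-t$ is piecewise polynomial in $1/h$. It has at most $N+1$ pieces, each of bounded degree and with constant term $-t$. So the membership of $x$ in $\{f_{N,h}\ge t\}$ changes at most $CN$ times as $h$ varies. All these sets lie within a bounded distance of the sample, hence in a set of measure $CN$. Order a separated subfamily of $\mathcal A_1$ by $h$. The consecutive distances add up to at most $CN^2$, so there are at most $Cn^3$ members.

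Similarly, the ordering of the values $f_{N,h}(X_i)$ changes at most $CN^3$ times. So at most $CN^4$ subsamples occur in $\mathcal A_2$. The hulls of a fixed subsample increase with $r$, and a separated chain of sets of measure at most $n$ has at most $n^2+1$ members. Larger sets can be ignored, because the empty set belongs to $\mathcal A$ and is closer to $G$.

A maximal separated subfamily is a $1/n$-net. Apply Theorem 3.1 conditionally on the first $N$ observations, with sample size $\lfloor n/\log n\rfloor$. For the bounds in expectation, note that the exceptional event has probability $O(\log n/n)$. On it the loss is $O(\log n)$, since $\mu(\tilde G)\le\log n$ and the members of $\mathcal A_1$ have measure at most $\|K\|_1/t$. $\square$

*Proof of Theorem 4.2.*

1. *Two bandwidths that reproduce $A_+$ and $A_-$.* Let $f_0$ be as in the proof of Theorem 3.3, and let $h=\beta^\alpha$ with $p/q<\alpha<1$. Let $K_1$ be the one-dimensional marginal of $K$. The functions $1$, $K_1(z)$ and $K_1(z/2)$ are linearly independent on $\mathbb R\setminus\{0\}$, because their supports have different extents. So there is $\xi\in C_c^\infty(\mathbb R\setminus\{0\})$ with
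$$\int\xi=0,\qquad\int\xi(z)K_1(z)\,dz=-1,\qquad\int\xi(2z)K_1(z)\,dz=1.$$
   Add the ridge $\epsilon g_0(x)\xi(z/h)$ to every density in Lemma 5.4. The ridge has integral zero, has $C^p$ norm $o(1)$, and vanishes for $|z|\le ch$. It therefore does not change $G(t)$. Since it does not depend on $\kappa$, the proof of Lemma 5.4 is unchanged.

   Three contributions to $f_{N,h}-f_0$ are uniformly $o(\epsilon)$:
   - The bias for $f_0$ is $O(h^q)$.
   - The perturbation in (12) occupies a layer of thickness $O(\beta)$, so it contributes $O(\beta^{p+1}/h)$.
   - The stochastic error is $O(\sqrt{\log n}\,\beta^p(\beta/h)^{d/2})$ with probability at least $1-1/n$, by Proposition 6.3.

   The smoothed ridge is $O(\epsilon)$ everywhere. So $f_{N,h}-t$ has the sign of $f_0-t$ outside a layer $|z|\le C\epsilon$. Inside this layer, the smoothed ridge equals $-\epsilon g_0(x)+o(\epsilon)$, because $\epsilon=o(h)$. There we have
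$$f_{N,h}-t=g_0(x)(z-\epsilon)+o(\epsilon).$$
   The loss is bounded, so $\mathbb E\,d_\mu(\{f_{N,h}\ge t\},A_+)=o(e_n)$, uniformly in $\kappa$. In the same way, $\mathbb E\,d_\mu(\{f_{N,2h}\ge t\},A_-)=o(e_n)$.

2. *A bad density near $f_0$.* By step 1 and Lemma 5.4(b), $\mathbb E_\pm\mathcal R_n(f)\le(1+\delta)e_n$ for $n$ large. The two minima in Lemma 5.4(c) always add up to at least $2e_n$. So (a) and (c) give
$$\mathbb E_+d_\mu(\hat G_n,G)+\mathbb E_-d_\mu(\hat G_n,G)\ge(4-10\delta)e_n.$$
   Given $\gamma<2$, take $\delta$ small. Then, for every large $n$, the inequality in (6) holds for some smooth density with $\|f-f_0\|_{C^p}=o(1)$. This density differs from $f_0$ only near $\Gamma_0$.

3. *A fixed density.* Fix a radial bump $f_*$ having $t$ as a regular value, and a ball containing its support. Let $\mathcal D$ be the set of smooth densities supported in that ball with $\|f-f_*\|_{C^p}<c$. For $c$ small and $M$ large, the closure $\overline{\mathcal D}$ in $C^p$ is a complete metric space contained in $\mathcal F(p,M)$.

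   On this space $G(t)$ depends continuously on $f$ in $d_\mu$. For fixed $n$, the law of $\mathcal X_n$ depends continuously on $f$ in total variation. So the risk of $\hat G_n$ is lower semicontinuous. The function $\mathcal R_n$ is an infimum of continuous functions, so it is upper semicontinuous.

   Let $O_j$ be the set of $f\in\overline{\mathcal D}$ that satisfy the inequality in (6) with $\gamma=2-1/j$ for some $n\ge j$. This set is open. It is also dense, by step 2 applied to each $f_0\in\mathcal D$. By Baire's theorem, $\bigcap_jO_j$ is nonempty, and each of its elements has the required property. $\square$

## 6. Appendix

We collect three standard facts used in Section 5.

**Proposition 6.1.** *The targets of the densities in $\mathcal F(p,M)$ have a $d_\mu$-net of radius $\epsilon$ with at most $\exp(C\epsilon^{-(d-1)/p})$ elements.*

*Proof.* Cover $B_M(0)$ by a fixed grid of small cubes. By the implicit function theorem, in each cube that meets $\partial G$ the target is one side of a graph over a coordinate hyperplane, and the function defining the graph has bounded $C^p$ norm. A $C^p$ ball on a cube in $\mathbb R^{d-1}$ has uniform-norm entropy $O(\epsilon^{-(d-1)/p})$ (Kolmogorov and Tikhomirov, 1959). $\square$

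The second fact follows from the formula for the generating functional of a Poisson process.

**Proposition 6.2.** *Consider Poisson processes on a bounded set with intensities $\varphi_0$, $\varphi_0+\varphi$ and $\varphi_0+\varphi'$, all bounded above and away from zero. The likelihood ratios $\Lambda,\Lambda'$ of the last two with respect to the first satisfy $\mathbb E_0\Lambda\Lambda'=\exp\int\varphi\varphi'/\varphi_0$.*

The third follows from Bernstein's inequality on a grid of polynomial size.

**Proposition 6.3.** *Let $K$ be Lipschitz with compact support, and let $f\le M$ be supported in a fixed ball. If $n/2\le N\le n$, $h\le1$ and $nh^d\ge\log n$, then with probability at least $1-1/n$,*
$$\|f_{N,h}-\mathbb Ef_{N,h}\|_\infty\le C\sqrt{\log n/(nh^d)}.$$
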